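\documentclass[aps,onecolumn]{revtex4-2}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\OIP}{\mathrm{OIP}}
\newcommand{\cK}{\mathcal K}

\begin{document}

\title{A Nearly Tight Quantum Lower Bound for Oracle Identification with Wildcards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An unknown $n$-bit string from a known set of size $M$ can be identified with $O(\sqrt{n\log M})$ quantum queries, and so can the leaf that a string reaches in a decision tree with $M$ leaves. Both are special cases of deciding which of $M$ pairwise disjoint subcubes contains the input. We show that the bound does not extend to this problem. For $n<M\leq 2^n$, its worst-case quantum query complexity is $\min\{n,\sqrt n\,\log M\}$ up to a factor $O(\log^{5/2}n)$, and the upper bound is attained by a weighted decision tree. A slightly weaker lower bound holds when the subcubes partition $\{0,1\}^n$, so that there is no promise on the input.
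\end{abstract}

\maketitle

\section{Introduction}
A \emph{pattern} is a string $P\in\{0,1,*\}^n$. We identify it with the subcube of all $x\in\{0,1\}^n$ that agree with $P$ outside its wildcards $*$, and we call the number of bits that it fixes its \emph{width}. Two patterns are disjoint exactly when they fix some bit to opposite values. A \emph{packing} is a set $C$ of pairwise disjoint patterns, and it is a \emph{partition} if it covers $\{0,1\}^n$. In \emph{oracle identification with wildcards}, we know a packing $C$ and can query the bits of a string $x$ that lies in one of its patterns. The task, denoted by $\OIP^*(C)$, is to name that pattern. We write $Q$ for quantum query complexity with error $1/3$, and $Q\big(\OIP^*(M,n)\big)$ for the maximum of $Q\big(\OIP^*(C)\big)$ over packings of at most $M$ patterns. Logarithms are in base $2$.

Without wildcards this is the oracle identification problem. For $n<M\le 2^n$, Kothari~\cite{Kot14} proved that its worst-case complexity is
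\begin{equation}\label{eq:kothari}
\Theta\left(\sqrt{\frac{n\log M}{\log(n/\log M)+1}}\right).
\end{equation}
Taghavi~\cite{Tag21} derived the upper bound by passing to a second problem, that of finding the leaf which $x$ reaches in a classical decision tree. The leaves of a tree also form a packing, now with wildcards, and they obey almost the same bound. Indeed, if a tree has $M$ leaves and we always guess the child with more leaves below it, we make $G\le\log M$ mistakes in $T\le n$ queries. So $O(\sqrt{GT})=O(\sqrt{n\log M})$ quantum queries suffice~\cite{LL16,BT20}.

This raises the question of whether the two problems treated in~\cite{Tag21} are instances of one theorem, giving $O(\sqrt{n\log M})$ for every packing. Approximate degree suggests that they are. The indicator of a pattern is approximated to error $1/(3M)$ in degree $O(\sqrt{n\log M})$~\cite{BCWZ99}. Summing, the indicator of any union of members of a packing has approximate degree $O(\sqrt{n\log M})$.

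We show that the answer is negative, and we find the correct bound up to logarithmic factors.

\begin{theorem}\label{thm:main}
Let $n\geq 2$ and $n<M\leq 2^n$, and write $M=n^k$. Then
\begin{equation}
\Omega\left(\min\left\{n,\ \frac{k\sqrt n}{\log^{3/2}(2k)}\right\}\right)\ \leq\ Q\big(\OIP^*(M,n)\big)\ \leq\ O\left(\min\left\{n,\ \sqrt n\,\log M\right\}\right).
\end{equation}
Moreover, there are packings of $2^{O(\sqrt n\log^{3/2}n)}$ patterns that require $\Omega(n)$ queries.
\end{theorem}

For $\log M\leq n^{0.9}$, the bound~\eqref{eq:kothari} equals $\Theta(\sqrt{kn})$. Thus wildcards essentially square the dependence on $k$, and~\eqref{eq:kothari} fails for packings whenever $M$ is superpolynomial in $n$ and $\log M=o(n)$. At the size in the last sentence of the theorem, a set of strings can always be identified with $O(n^{3/4}\log^{1/4}n)$ queries.

The leaves of a tree are not only disjoint but also cover the cube. This property does not restore the bound either.

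\begin{theorem}\label{thm:partition}
Fix $0<\epsilon<1$. For $n\geq2$ and $n<M=n^k\leq 2^n$, there is a partition $C$ of $\{0,1\}^n$ into at most $M$ patterns with
$Q\big(\OIP^*(C)\big)=\Omega\left(\min\{n,\ k^{1-\epsilon}\sqrt n\}\right)$,
where the implied constant depends on $\epsilon$.
\end{theorem}

The upper bound in Theorem~\ref{thm:main} uses a decision tree in which sibling edges have reciprocal weights, as in~\cite{Tag21}. So the method of that paper remains nearly optimal in the worst case, although its bound no longer holds. For partitions, our upper bound also follows from the $O(\sqrt{GT})$ bound and an argument of Ehrenfeucht and Haussler~\cite{EH89}. That argument needs a pattern of width at most $\log M$, which a packing need not contain.

We know of no earlier lower bound for packings that exceeds~\eqref{eq:kothari}. The closest work is the cheat sheet construction of Aaronson, Ben-David and Kothari~\cite{ABK16}. It makes the certificates of a hard function disjoint by recording the chosen certificate in one cell of a large array. Ambainis, Kokainis and Kothari~\cite{AKK16} used it to obtain hard packings of small width, and iterated it to obtain hard partitions. We follow the outline of both papers. However, their array has about $N^{10}$ separate cells for a function of $N$ bits, so the resulting lower bounds are far below the square root of the input length. Our main step is to store polynomially many cells in $O(N\log N)$ shared bits, and to prove that a quantum algorithm still cannot use a cell without being able to guess its address. Packings of small width also appear in~\cite{Pab26,AIK26}, where they are used to prove lower bounds on certificate complexity.

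\section{A weighted decision tree for any packing}\label{sec:upper}
Give every edge $e$ of a decision tree a weight $W_e>0$. Let $\beta$ be the maximum, over paths from the root to a leaf, of the sum of $1/W_e$ along the path. Let $\alpha$ be the maximum of the sum of $W_e$ over the edges that branch off such a path. Then the leaf reached by $x$ can be found with $O(\sqrt{\alpha\beta})$ quantum queries. This is the span program of~\cite{BT20,Tag21}, stated for arbitrary weights in~\cite[Theorem~1.6]{CMP22}.

Call $1/W_e$ the \emph{cost} of $e$. If the costs of any two sibling edges multiply to $1$, then $\alpha=\beta$, and the number of queries is of the order of the largest total cost of a path. We choose costs such that an expensive answer eliminates many patterns.

\begin{lemma}\label{lem:upper}
Every packing $C$ of $M\geq2$ patterns has $Q\big(\OIP^*(C)\big)=O(\sqrt n\,\log M)$.
\end{lemma}

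\begin{proof}
We build the tree from the root. At a vertex $v$, let $C_v$ be the set of patterns that are consistent with the answers so far. If $|C_v|=1$, then $v$ is a leaf. Otherwise, let $p_{j,b}$ be the fraction of $P\in C_v$ with $P_j=b$. Two independent uniform members of $C_v$ are distinct with probability at least $1/2$, and then they fix some bit to opposite values. Hence $\sum_j2p_{j,0}p_{j,1}\geq1/2$, and we query an index $j$ with $p_{j,0}p_{j,1}\geq1/(4n)$. This index has not been queried before, and both answers leave at least one pattern.

The answer $b$ eliminates a fraction $p_{j,1-b}$ of $C_v$. We give the edge to the corresponding child $v'$ the cost
\begin{equation}
\sqrt{\frac{p_{j,1-b}}{p_{j,b}}}=\frac{p_{j,1-b}}{\sqrt{p_{j,0}p_{j,1}}}\leq2\sqrt n\,p_{j,1-b}\leq2\sqrt n\,\ln\frac{|C_v|}{|C_{v'}|}.
\end{equation}
Sibling costs multiply to $1$, and the costs along any path add up to at most $2\sqrt n\ln M$. The pattern containing $x$ is never eliminated, so the leaf identifies it.
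\end{proof}

For example, take the partition $C=\{00{*},\ 1{*}0,\ {*}11,\ 010,\ 101\}$. At the root we query $x_1$, and both answers cost $1$. If $x_1=0$, then $00{*}$, ${*}11$ and $010$ remain, and we query $x_2$. The answer $0$ costs $\sqrt2$ and ends the search. The answer $1$ costs $1/\sqrt2$ and is followed by a query to $x_3$. Note that ${*}11$ survives both answers at the root. This is why the tree may have more than $M$ leaves, and why the guessing argument of the introduction does not apply.

\section{Hiding a cell in a shared memory}\label{sec:memory}
We regard a string $r\in\{0,1\}^R$ as a memory with one cell for each \emph{address} $a\in\{0,1\}^L$. The cell at $a$ occupies a set $U_a\subseteq[R]$ of $8B$ positions, and its \emph{content} is $H_ar\in\{0,1\}^B$, where $H_a$ is a $B\times R$ matrix over $\mathbb F_2$. There will be many more cells than bits. We say that a set $S\subseteq[R]$ \emph{hits} $a$ if $|S\cap U_a|\geq B$.

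The cells overlap as in the Nisan--Wigderson generator~\cite{NW94}, and their contents are protected by the coset coding of Ozarow and Wyner~\cite{OW84}. Overlapping parities were also used to reduce the number of variables by Razborov~\cite{Raz16}, in proof complexity.

\begin{lemma}\label{lem:memory}
Let $L\geq1$, $B\geq L+2$ and $R\geq8B$. The sets $U_a$ and matrices $H_a$ can be chosen so that:
\begin{itemize}
\item[(i)] every sum of a nonempty set of rows of $H_a$ is supported in $U_a$ and has weight greater than $2B$;
\item[(ii)] every $S\subseteq[R]$ with $|S|\leq R/50$ hits fewer than $R$ addresses.
\end{itemize}
\end{lemma}

\begin{proof}
In a uniformly random $B\times8B$ matrix, the sum of a given nonempty set of rows has weight at most $2B$ with probability at most $e^{-B}$, by Hoeffding's inequality. Since $2^Be^{-B}<1$, some matrix has no such sum. Placing its columns at the positions $U_a$, and zero columns elsewhere, gives (i).

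Choose the sets $U_a$ independently and uniformly. A fixed $S$ with $|S|\leq R/50$ hits a given address with probability at most $\binom{8B}{B}50^{-B}\leq(8e/50)^B\leq2^{-B}$. So it hits $R$ or more addresses with probability at most $(2^L2^{-B})^R\leq4^{-R}$. There are at most $2^R$ sets $S$, so (ii) holds for some choice.
\end{proof}

Consider a quantum algorithm that makes $q$ queries to $(x,r)$, where $x$ is a fixed, possibly empty, string. We expand its state after $t$ queries in the characters $\chi_S(r)=(-1)^{\sum_{i\in S}r_i}$:
\begin{equation}
\psi_t(r)=\sum_{S\subseteq[R]}\chi_S(r)\,\hat\psi_t(S).
\end{equation}
The entries of the query operator have degree at most one in $r$, so $\hat\psi_t(S)=0$ for $|S|>t$. By Parseval's identity, $\sum_S\|\hat\psi_t(S)\|^2=1$. Define
\begin{equation}
\eta_t(a)=\Big(\sum_{S\text{ hits }a}\|\hat\psi_t(S)\|^2\Big)^{1/2}\qquad(1\leq t\leq q).
\end{equation}

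\begin{theorem}\label{thm:hiding}
Take a memory as in Lemma~\ref{lem:memory}, an address $a$, a content $z\in\{0,1\}^B$, and any set of outputs of the algorithm. Let $p$ be the probability of this set when $r$ is uniform, and $p'$ its probability when $r$ is uniform subject to $H_ar=z$. Then
\begin{equation}
\left|\sqrt{p}-\sqrt{p'}\right|\leq(q+1)\sum_{t=1}^q\eta_t(a).
\end{equation}
\end{theorem}

The classical picture is as follows. By (i), an algorithm that reads at most $2B$ bits of $U_a$ sees uniform bits, whatever the content is. So the content matters only if the set of queried positions hits $a$, and by (ii) this set then gives a short list containing $a$. In the quantum case the set $S$ serves as the record of queried positions, as in~\cite{Zha19}. The difficulty is that the condition $H_ar=z$ has probability only $2^{-B}$, so a part of the state that is small for uniform $r$ could be large after conditioning. We therefore use a hybrid argument~\cite{BBBV97} that removes each set at the moment when it first hits $a$. At that moment, conditioning does not yet change the norm.

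\begin{proof}
For a vector-valued function $\phi$ of $r$, let $\|\phi\|^2$ be the mean of $\|\phi(r)\|^2$ over all $r$, and let $\|\phi\|_*^2$ be its mean over the affine space $\{r:H_ar=z\}$. This space is nonempty, since $H_a$ has full row rank by (i).

Call $\phi$ \emph{light} if every set $S$ in its expansion has $|S\cap U_a|\leq B$. The symmetric difference of two distinct such sets $S,S'$ is nonempty and has at most $2B$ elements in $U_a$. By (i), it is not in the row space of $H_a$, so $\chi_S\chi_{S'}$ has mean zero on the affine space. Therefore,
\begin{equation}\label{eq:light}
\|\phi\|_*=\|\phi\|\qquad\text{for every light }\phi.
\end{equation}

Let $V_t$ be the $t$-th query followed by the next unitary of the algorithm, so that $\psi_t=V_t\psi_{t-1}$. It acts unitarily for each $r$, and hence preserves both $\|\cdot\|$ and $\|\cdot\|_*$. It changes each set in an expansion by at most one element. Let $\Pi$ delete the terms whose sets hit $a$. This is an orthogonal projection for $\|\cdot\|$, and $\|(1-\Pi)\psi_t\|=\eta_t(a)$. Put
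\begin{equation}
\phi_0=\psi_0,\qquad\phi_t=\Pi V_t\phi_{t-1},\qquad e_t=(1-\Pi)V_t\phi_{t-1}.
\end{equation}
Every set in the expansion of $\phi_{t-1}$ has at most $B-1$ elements in $U_a$, so both $\phi_t$ and $e_t$ are light. Writing $\delta_t=\psi_t-\phi_t$, we have $\delta_0=0$ and
\begin{align}
\delta_t&=(1-\Pi)\psi_t+\Pi V_t\delta_{t-1},\label{eq:h1}\\
e_t&=(1-\Pi)\psi_t-(1-\Pi)V_t\delta_{t-1},\label{eq:h2}\\
\delta_t&=V_t\delta_{t-1}+e_t.\label{eq:h3}
\end{align}
Let $E=\sum_{t=1}^q\eta_t(a)$. By~\eqref{eq:h1}, $\|\delta_t\|\leq\eta_1(a)+\dots+\eta_t(a)$. Then~\eqref{eq:h2} and~\eqref{eq:light} give $\|e_t\|_*=\|e_t\|\leq E$, and~\eqref{eq:h3} gives $\|\delta_q\|_*\leq qE$.

Finally, let $\Lambda$ be the projector onto the chosen outputs. It does not depend on $r$, so $\Lambda\phi_q$ is light. Using~\eqref{eq:light} once more,
\begin{equation}
\left|\sqrt p-\sqrt{p'}\right|=\big|\,\|\Lambda\psi_q\|-\|\Lambda\psi_q\|_*\big|\leq\|\delta_q\|+\|\delta_q\|_*\leq(q+1)E.\qedhere
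\end{equation}
\end{proof}

We use the memory twice. The first use supplies a hard function with short $1$-certificates, which takes the place of the $k$-sum function in~\cite{ABK16}.

\begin{lemma}\label{lem:g}
There is a constant $m_0$ with the following property. For every $m\geq m_0$, there is a function $g:\{0,1\}^m\to\{0,1\}$ with $Q(g)>m/50$ such that $g^{-1}(1)$ is a union of $m^{O(1)}$ patterns of width $O(\log m)$.
\end{lemma}

We call these patterns the \emph{terms} of $g$. They need not be disjoint.

\begin{proof}
Take a memory with $R=m$, $L=\lceil6\log m\rceil$ and $B=L+4$, and let $g(r)=1$ if $H_ar=0$ for some $a$. A term is an assignment to a set $U_a$ that gives content $0$. There are at most $2^{L+8B}$ terms, each of width $8B$.

Suppose that an algorithm computes $g$ with $q\leq m/50$ queries. A uniform $r$ has $g(r)=1$ with probability at most $1/16$, so it is accepted with probability $p\leq1/3+1/16$. Conditioned on $H_ar=0$, it is accepted with probability $p'\geq2/3$. Thus $\sqrt{p'}-\sqrt p>1/6$ for every $a$. On the other hand, (ii) shows that the average of $\eta_t(a)^2$ over $a$ is at most $m2^{-L}\leq m^{-5}$. Averaging Theorem~\ref{thm:hiding} over $a$ gives $1/6\leq(q+1)q\,m^{-5/2}$, which is false for large $m$.
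\end{proof}

\section{Proof of the Main Results}
We need two known results about nonconstant, possibly partial, Boolean functions of Boolean inputs. The first is the composition theorem $Q(f\circ f')=\Theta\big(Q(f)Q(f')\big)$, where each input bit of $f$ is replaced by a separate copy of $f'$~\cite{HLS07,Rei11,LMRSS11}. The second is the strong direct product theorem of Lee and Roland~\cite[Theorem~1.1, with $\delta=3/4$]{LR13}. It gives an absolute constant $0<\gamma<1$ such that computing $L$ separate instances of $f$, with success probability at least $(3/4)^{L/2}$ on every input, takes at least $\gamma L\,Q(f)$ queries.

The following notion lets us prove both lower bounds together. An \emph{$(N,c,u)$-system} is a partition of $\{0,1\}^N$ into patterns of width at most $u$, each labeled by $0$, $1$ or $\bot$. We require that the labels $0$ and $1$ both occur, and that the patterns carrying them have width at most $c$. These labels define a partial Boolean function $F$, the \emph{function of the system}. By comparing volumes, a system has at most $2^u$ patterns, of which at most $2^c$ have a Boolean label. The \emph{trivial system} is the $(1,1,1)$-system with $F(x)=x$. The parameter $u$ is needed only for Theorem~\ref{thm:partition}.

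One round of our construction has two steps. The first produces a hard function with few certificates, which may overlap. It is modeled on the block $k$-sum of $k$-sums of~\cite{ABK16}.

\begin{lemma}\label{lem:compose}
Let $F$ be the function of an $(N,c,u)$-system, and let $m\geq m_0$. There are a total Boolean function $f$ on $2m^2N$ bits and a family $\cK$ of patterns, on each of which $f$ is constant, such that:
\begin{itemize}
\item[(a)] $\cK$ has $2^{O(cm\log m)}$ members, each of width $O(cm\log m)$;
\item[(b)] the restriction $f_\cK$ of $f$ to the union of $\cK$ has $Q(f_\cK)=\Omega\big(m^2Q(F)\big)$;
\item[(c)] there is a partition into patterns of width at most $2m(mc+u)$, on each of which $f$ is constant.
\end{itemize}
\end{lemma}

\begin{proof}
Let $g$ be the function of Lemma~\ref{lem:g}. A \emph{row} is a tuple $y=(y^1,\dots,y^m)$ of $N$-bit strings. It is \emph{proper} if no $y^i$ has the label $\bot$. Let $\rho(y)=g\big(F(y^1),\dots,F(y^m)\big)$ for proper rows, and $\rho(y)=1$ for all other rows. We use two kinds of patterns on a row.
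\begin{itemize}
\item For a \emph{short} pattern, choose a term $\tau$ of $g$ and, for each $i$ fixed by $\tau$, restrict $y^i$ to a member of the system with label $\tau_i$. This forces $\rho=1$, whether or not the row is proper. There are $2^{O(c\log m)}$ short patterns, of width $O(c\log m)$, and they cover the proper rows with $\rho=1$.
\item For a \emph{long} pattern, restrict every $y^i$ to a member with a Boolean label, so that $g$ is $0$ on these labels. This forces $\rho=0$. There are at most $2^{cm}$ long patterns, of width at most $cm$, and they cover the rows with $\rho=0$.
\end{itemize}

The input of $f$ consists of $2m$ rows $y_{i,b}$, where $i\in[m]$ and $b\in\{0,1\}$. We let $f=1$ if and only if $g$ has a term $\tau$ such that $\rho(y_{i,\tau_i})=0$ for all $i$ fixed by $\tau$.

The family $\cK$ has two types of members. For the first type, choose a term $\tau$ and a long pattern on each of the $O(\log m)$ rows $y_{i,\tau_i}$. This forces $f=1$. For the second type, choose $v\in g^{-1}(0)$ and a short pattern on each of the $m$ rows $y_{i,1-v_i}$. This forces $f=0$, because every term $\tau$ has $\tau_i=1-v_i$ for some $i$. Counting the choices gives (a).

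Suppose that all rows are proper, and that for every $i$ exactly one $v_i\in\{0,1\}$ has $\rho(y_{i,v_i})=0$. Then $f=g(v)$, and the input lies in a member of $\cK$. So $f_\cK$ extends $g\circ\sigma\circ g\circ F$, where $\sigma$ is the partial function $01\mapsto0$, $10\mapsto1$. The composition theorem gives (b).

For (c), classify each row by the members of the system that contain $y^1,y^2,\dots$, stopping after the first one labeled $\bot$, if there is one. This partitions the rows into patterns of width at most $mc+u$ on which $\rho$ is constant. Now take the product of these partitions over the $2m$ rows.
\end{proof}

The second step makes the certificates disjoint by storing their names in the memory. The input length and the lower bound both grow by a factor of order $L$.

\begin{lemma}\label{lem:disjoint}
Let $f$ be a total Boolean function on $N\geq2$ bits, and let $\kappa\geq3$ be an integer. Let $\cK$ be a family of at most $2^\kappa$ patterns of width at most $\kappa$, on each of which $f$ is constant, and assume that $f_\cK$ is nonconstant. Assume also that $f$ is constant on each member of a partition $\mathcal P$ into patterns of width at most $w$. Then, for some $L=\Theta(\log N)$, there is a $\big(51LN,\ 9L\kappa,\ L(w+9\kappa)\big)$-system whose function $F$ has $Q(F)=\Omega\big(L\,Q(f_\cK)\big)$.
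\end{lemma}

\begin{proof}
There are only $3^N$ patterns, so we may assume $\kappa\leq2N$. Put $B=L\kappa$ and $R=50LN$, where $L=\lceil A\log N\rceil$ and the absolute constant $A$ is large enough that $(3/4)^{L/2}\leq R^{-5}$. Lemma~\ref{lem:memory} provides a memory with these parameters.

\emph{The partition.} An input is a pair $(x,r)$, where $x=(x^1,\dots,x^L)$ consists of $L$ inputs of $f$ and $r$ is the memory. Its address is $a(x)=\big(f(x^1),\dots,f(x^L)\big)$. Fix a surjection from $\{0,1\}^\kappa$ to $\cK$. Then every content $z\in\{0,1\}^B$ names $L$ members of $\cK$. Their product is a pattern $K(z)$ on $x$, of width at most $L\kappa$, on which the address is constant. We call $(x,r)$ \emph{valid} if $x\in K(z)$ for $z=H_{a(x)}r$.

To each input we assign a pattern that contains it. For a valid input, we fix the bits of $r$ in $U_{a(x)}$ and the bits of $x$ at the positions fixed by $K(z)$. The width is at most $9L\kappa$. For an invalid input, we fix these positions to their values in $(x,r)$, and also restrict each $x^i$ to its member of $\mathcal P$. The width is at most $L(w+9\kappa)$. In both cases, every input in the resulting pattern has the same address, the same $z$ and the same validity, and so it is assigned the same pattern. Hence these patterns form a partition. We label the invalid ones by $\bot$.

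\emph{The address is hard to find.} Suppose that an algorithm finds $a(x)$ on valid inputs, with error at most $1/3$, using $q<\gamma L\,Q(f_\cK)$ queries. Note that $q\leq LN=R/50$. Fix an $x$ whose components all lie in the union of $\cK$. Let $a=a(x)$, and choose $z$ with $x\in K(z)$. Every $r$ with $H_ar=z$ makes $(x,r)$ valid. Let $\eta_0(a)^2$ be the probability that the algorithm outputs $a$ when $r$ is uniform. By Theorem~\ref{thm:hiding}, $\sqrt{2/3}\leq(q+1)\sum_{t=0}^q\eta_t(a)$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:guess}
\frac1{q+1}\sum_{t=0}^q\eta_t(a)^2\geq\frac{2}{3(q+1)^4}.
\end{equation}

We can now guess $a$ with at most $q$ queries to $x$ alone. Prepare a register in the uniform superposition over $r$, use it to answer the queries to the memory, and pick $t\in\{0,\dots,q\}$ uniformly. If $t=0$, run the whole algorithm and return its output. Otherwise, stop after $t$ queries and apply the Hadamard transform to the memory register, which gives the state $\sum_S\ket S\otimes\hat\psi_t(S)$. Measure $S$ and return a uniformly random address that it hits, if there is one.

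Since $|S|\leq R/50$, there are fewer than $R$ such addresses. By~\eqref{eq:guess}, the guess is correct with probability at least
\begin{equation}
\frac{2}{3R(q+1)^4}\geq R^{-5}\geq(3/4)^{L/2}.
\end{equation}
The procedure does not depend on $x$, $a$ or $z$, so it contradicts the direct product theorem for $f_\cK$. Thus finding the address takes at least $\gamma L\,Q(f_\cK)$ queries.

\emph{The labels.} For $v\in\{0,1\}^L$, let $F_v=\langle v,a(x)\rangle\bmod2$ on valid inputs, and let $q'=\max_vQ(F_v)$. The Bernstein--Vazirani algorithm~\cite{BV97} finds the address with $O(q')$ queries. Indeed, reduce the error for each $F_v$ to $1/100$. In uniform superposition over $v$, compute $F_v$, apply its value as a phase, and uncompute. The result has inner product at least $0.98$ with $2^{-L/2}\sum_v(-1)^{\langle v,a(x)\rangle}\ket v\ket0$, so a Hadamard transform reveals $a(x)$ with probability at least $0.96$. Therefore some $v$ has $Q(F_v)=\Omega\big(L\,Q(f_\cK)\big)$, and we label the valid patterns by this $F_v$.
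\end{proof}

To reach all values of $M$ and $n$, we replace every bit by a search problem.

\begin{lemma}\label{lem:stretch}
Let $F$ be the function of an $(N,c,u)$-system, let $n\geq N$, and put $s=\lfloor n/N\rfloor$. On $n$ bits, there are a packing of at most $(2s)^c$ patterns and a partition into at most $(2s)^u$ patterns, for each of which identification takes $\Omega\big(\sqrt{n/N}\,Q(F)\big)$ queries.
\end{lemma}

\begin{proof}
In each pattern of the system, replace every $0$ by $0^s$, every $*$ by $*^s$, and every $1$ by one of the $s$ strings $0^{j-1}1{*}^{s-j}$, in all possible ways. Fill the remaining $n-sN$ positions with wildcards. The resulting patterns form the partition, and those that come from Boolean labels form the packing. Identification in either of them computes $F\circ\mathrm{OR}_s$. The claim follows from the composition theorem and $Q(\mathrm{OR}_s)=\Omega(\sqrt s)$~\cite{BBBV97}.
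\end{proof}

The $n+1\leq M$ patterns $0^n$ and $0^{j-1}1{*}^{n-j}$ form a partition that requires $\Omega(\sqrt n)$ queries. This proves both lower bounds when $n$ or $k$ is bounded, so below we assume that both are sufficiently large.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Lemma~\ref{lem:upper} and from reading all $n$ bits.

For the lower bound, apply Lemma~\ref{lem:compose} and then Lemma~\ref{lem:disjoint} to the trivial system. For every $m\geq m_0$, we obtain a system with
\begin{equation}
N=\Theta(m^2\log m),\qquad c=O(m\log^2m),\qquad Q(F)=\Omega(N).
\end{equation}
Let $A\geq1$ be a constant such that $N\leq Am^2\log m$ and $c\leq Am\log^2m$. Take the largest $m$ with
\begin{equation}\label{eq:choice}
Am^2\log m\leq n\qquad\text{and}\qquad Am\log^2m\leq k.
\end{equation}
Lemma~\ref{lem:stretch} gives a packing of at most $(2s)^c\leq n^k=M$ patterns that requires $\Omega(\sqrt{nN})$ queries. Since $m+1$ violates one of the conditions~\eqref{eq:choice}, and $m\leq k$, we have
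\begin{equation}
\sqrt N=\Theta\big(m\sqrt{\log m}\big)=\Omega\left(\min\left\{\sqrt n,\ \frac{k}{\log^{3/2}(2k)}\right\}\right),
\end{equation}
as required. For the last claim, take the largest $m$ that satisfies only the first condition in~\eqref{eq:choice}. Then $N=\Theta(n)$, $s=O(1)$ and $c=O(\sqrt n\log^{3/2}n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
Let $t=\lceil2/\epsilon\rceil$. Starting from the trivial system, we perform $t$ rounds of Lemmas~\ref{lem:compose} and~\ref{lem:disjoint}, all with the same $m$. This alternation of composition and cheat sheets follows~\cite{AKK16}. Implied constants may now depend on $t$, so that $L=\Theta(\log m)$ in every round. The parameters after $i$ rounds satisfy
\begin{align}
N_{i+1}&=\Theta(m^2\log m)\,N_i,&Q(F_{i+1})&=\Omega(m^2\log m)\,Q(F_i),\\
c_{i+1}&=O(m\log^2m)\,c_i,&u_{i+1}&=O(m\log m)\,(mc_i+u_i).
\end{align}
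By induction, $c_i=O(m^i\log^{2i}m)$ and $u_i=O(m^{i+1}\log^{2i}m)$. Hence
\begin{equation}
N_t=\Theta\big((m^2\log m)^t\big),\qquad u_t=O(m^{t+2}),\qquad Q(F_t)=\Omega(N_t).
\end{equation}
Let $A$ be a constant such that $N_t\leq A(m^2\log m)^t$ and $u_t\leq Am^{t+2}$. Take the largest $m$ with $A(m^2\log m)^t\leq n$ and $Am^{t+2}\leq k$. Lemma~\ref{lem:stretch} gives a partition into at most $(2s)^{u_t}\leq M$ patterns that requires $\Omega(\sqrt{nN_t})$ queries. By the maximality of $m$, we have $\sqrt{N_t}=\Omega\big(\min\{\sqrt n,\ k^{t/(t+2)}\}\big)$. Since $t/(t+2)\geq1-\epsilon$, the theorem follows.
\end{proof}

We close with what remains open. The two bounds of Theorem~\ref{thm:main} differ by a factor $O(\log n\,\log^{3/2}(2k))$. In particular, for $M$ polynomial in $n$ they place the complexity between $\sqrt n$ and $\sqrt n\log n$, and we do not know whether~\eqref{eq:kothari} holds for packings in this range. Also, our hard packings rely on the random choices in Lemma~\ref{lem:memory}, so they are not explicit.

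\end{document}
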